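\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tr}{^{\rm T}}
\newcommand{\ii}{{\rm i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf 1}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf One Encoder Determines the State and the Dynamic Model\\
of a Generic Fully Actuated Revolute Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velocity observers for an $n$-joint manipulator ordinarily read $n$
encoders. This paper shows that one is enough for a fully actuated
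serial arm with revolute joints, known torques and exact measurements,
provided that its inertia matrix satisfies an explicit coupling
condition. The condition holds for generic link inertias on every
geometry whose consecutive axes are distinct. Under suitable torques,
any nonconstant analytic function of the configuration then determines
all velocities and all angles, apart from a rotation about the base
axis that affects neither gravity nor the measurement. The base
encoder also determines the inertia matrix, gravity and viscous
friction, up to the choice of zero for the unmeasured angles.

For bounded velocities, and commands with sufficiently many known and
bounded derivatives, an arbitrarily small dither gives a
Luenberger-style observer that converges globally at any prescribed
exponential rate. Its order is finite but is not estimated.

An underactuated case is also treated. For the Pendubot, and for
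generic planar $n$-link arms with centres of mass on the link centre
lines, one motor and one encoder at the shoulder determine the state.
\end{abstract}

\section{INTRODUCTION}

The velocities of a robot can be estimated from its joint positions,
and a long line of work has made such estimates simpler and more
global (see, for example, \cite{NT,BN}). Given a velocity bound,
Celani \cite{Celani} obtained global exponential convergence at any
rate from a copy of the dynamics with linear innovations and a
saturated Coriolis term. He applied this observer to the Pendubot and
left open its use in position feedback. The velocity bound has since
been removed \cite{AOV,CDL}, and some uncertainty has been
accommodated \cite{RO}. These observers dispense with the tachometers
but keep an encoder at every joint. The theory of identification of
robot dynamics does the same \cite{AAH,WNS}.

This paper asks how many of the encoders are needed. For a generic
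fully actuated revolute arm with bounded velocities there are two
answers. All $n$ are needed if the observer must converge for every
input, as it does in \cite{Celani}. The base encoder alone is enough
if a small dither may be added to a sufficiently smooth command. In
that case the masses, the link geometry and the viscous friction may
be unknown within a compact set of generic models. The information is
carried by the dependence of the inertia matrix on the configuration,
which velocity observers usually treat as a nuisance.

The main contribution is to establish the underlying observability
globally, for any number of joints and for every serial geometry with
distinct consecutive axes. The observer, and semiglobal practical
tracking from one encoder, follow from it.

Section \ref{main} contains the results for fully actuated arms;
section \ref{comp} relates them to earlier work; section \ref{pend}
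treats the Pendubot and its $n$-link version.

Throughout, $\norm{\cdot}$ is the Euclidean norm, $e_1,\ldots,e_n$ is
the standard basis of $\R^n$, and $N=\{\xi\in\R^n:\xi_1=0\}$. The
symbols $\partial_k$, $\nabla$ and $\nabla^2$ denote the partial
derivatives, gradient and Hessian with respect to the joint angles.
\emph{Generic} means outside the zero set of a nonzero polynomial.

\section{MAIN RESULTS}\label{main}

Consider a serial arm with a fixed base and $n\ge2$ revolute joints,
\begin{equation}\label{robot}
\dot q=v,\qquad M(q)\dot v+C(q,v)v+Fv+g(q)=Hu,\qquad y=h(q)\in\R .
\end{equation}
The Coriolis term $Cv$ is determined by the inertia matrix $M$, and
the torque $u\in\R^m$ is known. In this section $H=I$. Every such arm
has the following properties.

\begin{itemize}
\item[P1] $M$ is symmetric and positive definite, $F$ is constant and
diagonal, and $g=\nabla\Pi$. The potential $\Pi$ and the entries of
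$M$ are trigonometric polynomials of degree at most two in each angle.
\item[P2] $M$ does not depend on $q_1$.
\end{itemize}

Any triple $\mu=(M,g,F)$ with these properties is called a
\emph{model}. The models form an open subset of a finite-dimensional
vector space. Write $G=M^{-1}$ and
\[
\mu_a=(M(a+\cdot),\,g(a+\cdot),\,F),\qquad h_a=h(a+\cdot).
\]
The kinetic energy $E$ satisfies $\dot E\le c(1+\norm u)(1+E)$, so
solutions exist for all $t\ge0$ under locally integrable inputs.

A model is called \emph{coupled} if it satisfies the following
assumptions, which involve only $M$.

\begin{itemize}
\item[A1] $M_{11}$ is not constant.
\item[A2] For $j=2,\ldots,n$, the Fourier coefficient of
$e^{\ii q_j}$ in $M_{j-1,j}$ is not zero.
\item[A3] At some configuration, the Hessians of the entries of $G$
with respect to $(q_2,\ldots,q_n)$ span the symmetric matrices of
order $n-1$.
\end{itemize}

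\subsection{Coupled arms}

A planar arm is called \emph{in-line} if the centre of mass of each
link $j$ lies on its centre line, at a distance $r_j>0$ beyond joint
$j$. Let $l_j>0$ and $m_j>0$ be the lengths and masses. In the
absolute angles $\vartheta_j=q_1+\cdots+q_j$, the inertia matrix has
constant diagonal entries $J_j$ and off-diagonal entries
\begin{equation}\label{planar}
l_i\nu_j\cos(\vartheta_j-\vartheta_i)\quad(i<j),\qquad
\nu_j=m_jr_j+l_j\sum_{k>j}m_k>0 .
\end{equation}

\begin{theorem}\label{generic}
Every in-line planar arm is coupled. For every spatial geometry in
which consecutive joint axes are distinct lines, the arm is coupled
for generic values of its $10n$ inertial parameters.
\end{theorem}

Parallel, perpendicular and intersecting axes are all allowed.

\begin{proof}
Both parts use the following observation. For $1\le i<j\le n$, let
$S_{ij}$ be a symmetric matrix supported in the rows and columns
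$i+1,\ldots,j$, with nonzero entry in position $(i+1,j)$. These
matrices form a basis of the symmetric matrices indexed by
$2,\ldots,n$. Indeed, their number is right, and in a nontrivial
combination the corner entry of a largest block cannot cancel.

For an in-line arm, A1 and A2 are read off from (\ref{planar}); the
coefficient in A2 is $l_{j-1}\nu_j/2$. At $q=0$ the first derivatives
of $M$ vanish, so
$\partial_k\partial_lG=-G(\partial_k\partial_lM)G$. The Hessians of
the entries of $G$ therefore span the same space as those of the
functions $\cos(q_{i+1}+\cdots+q_j)$. The observation gives A3.

Now fix a spatial geometry. Since $M$ is linear in the inertial
parameters, A1 and A2 fail on finitely many linear subspaces, and A3
follows if some minor, a rational function of the parameters, is
nonzero. It is therefore enough to meet each condition for one value
of the parameters.

Let $\sigma_i$ be the velocity field of the unit rotation about axis
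$i$. If link $k$ consists of a mass $m_k$ at a point $P_k$, then
\[
M_{ij}=\sum_{k\ge\max(i,j)}m_k\,\sigma_i(P_k)\cdot\sigma_j(P_k).
\]
For A1, put a single mass on link 2, at a point off axis 2 that lies
on axis 1 for some $q_2$. Its distance from axis 1 is not constant.

For $j\ge2$ choose a point $O_j$ of axis $j$ at which $\sigma_{j-1}$
has a nonzero component orthogonal to that axis. If there were none,
axis $j$ would be invariant under the rotations about axis $j-1$ and
would coincide with it. Let $O_1$ be any point of axis 1. Fix $P_j$ in
link $j$ with $P_j-O_j$ orthogonal to axis $j$ and of length $r$. Then
$\sigma_j(P_j)=rt_j$, where $t_j$ is a unit vector that turns with the
link. Define a unit upper triangular matrix by
$R_{ij}=\sigma_i(P_j)\cdot t_j/r$ for $i\le j$. As $r\to0$, each
$rR_{ij}$ converges with all its derivatives in $q$, and
\[
rR_{j-1,j}\to\sigma_{j-1}(O_j)\cdot t_j=A_j\cos(q_j-c_j),
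\qquad A_j\ne0 .
\]
A single mass at $P_j$, with $r$ small, thus meets the $j$-th
condition in A2.

For A3, take $m_k=\epsilon^k$. As $\epsilon\to0$,
$M\,{\rm diag}(\epsilon^{-j}r^{-2})\to R$, and hence
$\epsilon^ir^2G_{ij}\to(R^{-1})_{ij}$. For $i<j$, the last entry is a
signed sum of products of entries of $R$ along the increasing paths
from $i$ to $j$. The longest path dominates as $r\to0$:
\[
r^{j-i}(R^{-1})_{ij}\to(-1)^{j-i}\prod_{k=i+1}^jA_k\cos(q_k-c_k).
\]
Both limits hold with all derivatives. At $q_k=c_k+\pi/4$ the Hessians
of these products form a basis, by the observation. The Hessians of
the $G_{ij}$, $i<j$, then also form a basis if first $r$ and then
$\epsilon$ is taken small.
\end{proof}

\subsection{Observability from one sensor}

Fix any $T>0$. Two initial conditions, possibly of different models,
are \emph{indistinguishable} if they produce the same output on
$[0,T]$ for every input.

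\begin{theorem}\label{state}
Let the model be coupled, $H=I$, and $h:\R^n\to\R$ analytic and
nonconstant. The states $(q,v)$ and $(q+a,\tilde v)$ are
indistinguishable if and only if
\[
\tilde v=v,\qquad a_2,\ldots,a_n\in2\pi\Z,\qquad
g(a+\cdot)=g,\qquad h(a+\cdot)=h .
\]
\end{theorem}

Thus the encoder of any one joint determines all the velocities and
the angles $q_2,\ldots,q_n$ modulo $2\pi$. It also determines $q_1$ if
it is the base encoder, or if $g$ has least period $2\pi$ in $q_1$. A
physical potential has degree at most one in $q_1$, so the latter
holds as soon as $\Pi$ depends on $q_1$.

\begin{theorem}\label{model}
Let $H=I$ and $y=q_1$. Let $\mu$ be a coupled model and $\tilde\mu$
any model with $n$ joints. The state $(q,v)$ of $\mu$ and the state
$(\tilde q,\tilde v)$ of $\tilde\mu$ are indistinguishable if and only
if
\[
\tilde q_1=q_1,\qquad\tilde v=v,\qquad\tilde\mu_{\tilde q}=\mu_q .
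\]
\end{theorem}

The only remaining ambiguity is the choice of zero for the unmeasured
angles. The two theorems are proved together with their first-order
versions, which the observer requires.

\medskip\noindent\emph{Brackets.}
Use the coordinates $(q,p)$, $p=Mv$, and regard $\mu$ as an additional
constant state. The drift of (\ref{robot}) is
\[
X:\qquad\dot q=Gp,\qquad
\dot p_k=-\tfrac12p\tr(\partial_kG)p-(FGp)_k-g_k .
\]
For functions $f,f'$ of $(q,\mu)$ put
$\langle f,f'\rangle=\nabla f\tr G\nabla f'$,
$B_f=\sum_k(\partial_kf)\,\partial/\partial p_k$, and
$Z_f=[B_f,X]=B_fX-XB_f$. Direct computation gives
\[
Z_f:\qquad\dot q=G\nabla f,\qquad
\dot p_k=-\nabla f\tr(\partial_kG)p-(\nabla^2f\,Gp)_k-(FG\nabla f)_k ,
\]
and
\begin{equation}\label{bracket}
[Z_f,B_{f'}]=B_{\langle f,f'\rangle},\qquad
Z_ff'=\langle f,f'\rangle .
\end{equation}
The input field of a motor at joint $i$ is $B_{q_i}$. Let
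$\mathcal L$ be the Lie algebra generated by $X$ and the input fields.
Let $\mathcal F$ be the smallest vector space of functions that
contains the actuated angles and is closed under
$\langle\cdot,\cdot\rangle$. By (\ref{bracket}),
$B_f,Z_f\in\mathcal L$ for all $f\in\mathcal F$.

When $H=I$, the space $\mathcal F$ contains every
$G_{ij}=\langle q_i,q_j\rangle$ and every linear function $\xi\tr q$.
The fields of the latter are written $B_\xi$ and $Z_\xi$. The flow of
$Z_\xi$ is complete and affine in $p$, with linear part given by
\begin{equation}\label{transport}
\dot q=G\xi,\qquad\dot w_k=-\xi\tr(\partial_kG)w .
\end{equation}
This is the transport of covectors by the flow of $G\xi$. Since $G$ is
invertible, the time-one image of a given $q$ is a local
diffeomorphism in $\xi$ near $\xi=0$. In particular, concatenations of
these flows join any two configurations.

\medskip\noindent\emph{Hidden deviations.}
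A \emph{deviation} $\delta$ based at $(q,p,\mu)$ is either a second
point $(\tilde q,\tilde p,\tilde\mu)$ or a tangent vector. In the
first case it is called a \emph{pair}; $\tilde\varphi$ is then the
value of a function $\varphi$ at the second point, and
$\delta\varphi=\tilde\varphi-\varphi$. In the second case
$\tilde\varphi=\varphi$, and $\delta\varphi$ is the directional
derivative. In both cases
$\delta(\varphi\varphi')=\tilde\varphi\,\delta\varphi'+(\delta\varphi)\varphi'$.

Let $\mathcal O$ be the smallest $\mathcal L$-invariant vector space
of functions containing $h$. Its elements are analytic, and polynomial
in $p$. A deviation is \emph{hidden} if $\delta\varphi=0$ for all
$\varphi\in\mathcal O$. Two standard facts are used \cite{HK}. First,
if $\delta y(t)=0$ on $[0,T]$ for all piecewise constant inputs, then
$\delta$ is hidden; this follows by differentiating with respect to
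the durations of the pieces. Second, the flow of any $A\in\mathcal L$
maps hidden deviations to hidden deviations, because $\delta\varphi$
is analytic along the flow and its initial derivatives are the
$\delta(A^k\varphi)$.

For a coupled model, call $q$ \emph{regular} if the spanning property
in A3 holds at $q$, $\nabla M_{11}(q)\ne0$, and $M_{12}(q)\ne0$. By
analyticity, the regular configurations form an open dense set. Using
the flows $Z_\xi$, every hidden deviation is a limit of hidden
deviations based at regular configurations.

In the next three statements the base model is coupled, $H=I$, and $h$
is analytic and nonconstant.

\begin{lemma}\label{leave}
Let $q(0)$ be regular, $\xi=M(q(0))e_1$, and $w(0)=c\xi$ with
$c\ne0$. The solution of (\ref{transport}) satisfies $Gw\notin\R e_1$
for all small $t\ne0$.
\end{lemma}

\begin{proof}
At $t=0$ one has $Gw=ce_1$ and $\dot q=e_1$, so $\dot G=0$ by P2. Also
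$\xi\tr(\partial_kG)\xi=-\partial_kM_{11}$. The initial derivative of
$Gw$ is therefore $cG\nabla M_{11}$. This vector is not in $\R e_1$,
since its scalar product with $\nabla M_{11}\in N$ is not zero.
\end{proof}

\begin{lemma}\label{vertical}
A hidden deviation with $\delta\mu=0$ and $\delta q=0$ has
$\delta p=0$. A hidden tangent vector with $\delta\mu=0$ has
$\delta q\in\R e_1$.
\end{lemma}

\begin{proof}
Consider the space of hidden tangent vectors $(\delta q,\delta p)$
with $\delta\mu=0$. The flows $B_\xi$ are the translations of $p$, so
this space depends only on $q$. Let $D(q)$ be its projection on the
$\delta q$ component, $D^\circ(q)$ the annihilator of $D(q)$, and
$\Lambda(q)$ the set of $w$ for which $(0,w)$ is hidden. The flows
$Z_\xi$ carry $D$ to itself. They carry both $\Lambda$ and $D^\circ$
to themselves by (\ref{transport}). Hence all three are analytic
subbundles.

For $f=G_{ij}$, the time-one flow of $B_f$ sends $(\delta q,\delta p)$
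to $(\delta q,\delta p+\nabla^2f\,\delta q)$. Next, let $w(q)$ be a
local section of $\Lambda$. The field
$A=\sum_kw_k\,\partial/\partial p_k$ annihilates $\mathcal O$, hence
so does $[A,X]$, whose $q$ component is $Gw$. Thus
\begin{equation}\label{incl}
(\nabla^2G_{ij})D\subset\Lambda,\qquad G\Lambda\subset D .
\end{equation}

Suppose that $D\not\subset\R e_1$ at a regular configuration, and
hence near it. There A3 and (\ref{incl}) give $\Lambda\supset N$ and
$D\supset GN$, that is, $GD^\circ\subset\R e_1$. Lemma \ref{leave}
forces $D^\circ=0$ there, and so everywhere. This is impossible
because $\nabla h\in D^\circ$. Therefore $D\subset\R e_1$ at regular
configurations, and everywhere by continuity. Now
$G\Lambda\subset\R e_1$, and Lemma \ref{leave} gives $\Lambda=0$.

Finally, let $(q,p)$ and $(q,p+w)$ form a hidden pair. Translating $p$
shows that each polynomial $\varphi(q,\cdot)$, $\varphi\in\mathcal O$,
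has period $w$. It is then constant in the direction $w$, so
$w\in\Lambda=0$.
\end{proof}

\begin{proposition}\label{rigid}
Let $\delta$ be hidden, and assume that $\delta\mu=0$ or that $h=q_1$.
Then $\delta v=0$, $\delta(\mu_q)=0$ and $\delta(h_q)=0$.
\end{proposition}

\begin{proof}
The hypotheses are preserved by the flows of $\mathcal L$. Each
identity obtained below may therefore be differentiated along them.

\emph{Step 1: $\delta\nabla f=0$ for all $f\in\mathcal F$.} Apply the
time-one flow of $B_f$, and then that of $B_\xi$ with
$\xi=-\widetilde{\nabla f}$. For a pair, the second point returns to
its place and the first becomes $(q,p-\delta\nabla f,\mu)$. The old
and the new first points thus form a hidden pair. For a tangent
vector, the base point returns to its place and $\delta p$ increases
by $\delta\nabla f$, and the difference of the two vectors is hidden.
In both cases Lemma \ref{vertical} gives the claim.

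Apply this to $f=G_{ij}$ and to
$\langle q_l,f\rangle=(G\nabla f)_l$. It follows that
\begin{equation}\label{jets}
\delta(\partial_kG)=0,\qquad\delta(G\nabla^2G_{ij})=0 .
\end{equation}
With $P=\tilde M\,\delta G$, the second identity reads
$\delta\nabla^2G_{ij}=-P\nabla^2G_{ij}$. Its left side is symmetric.
At a regular $q$, A3 then shows that $P\xi\xi\tr$ is symmetric for
every $\xi\in N$. Every nonzero vector of $N$ is thus an eigenvector
of $P$, and for some scalar $\kappa$
\begin{equation}\label{scalar}
(\delta G)\xi=\kappa\,\tilde G\xi\qquad\forall\xi\in N .
\end{equation}

\emph{Step 2: $\delta G=0$.} Suppose first that $h=q_1$. Then
$G_{1j}=Z_{e_j}q_1\in\mathcal O$, so $e_1\tr\delta G=0$. At a regular
$q$, (\ref{scalar}) gives $\kappa\,e_1\tr G\xi=0$ for all $\xi\in N$.
Since $M_{12}\ne0$, $Ge_1\notin\R e_1$, and hence $\kappa=0$. So the
symmetric matrix $\delta G$ vanishes on $N$ and on $e_1$. Continuity
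extends this to all $q$.

Suppose now that $\delta\mu=0$. For a tangent vector, Lemma
\ref{vertical} and P2 give $\delta G=0$. For pairs, (\ref{scalar}) and
continuity give
\[
\tilde G\xi=\lambda G\xi\quad\forall\xi\in N,\qquad
\lambda=G_{nn}(\tilde q)/G_{nn}(q).
\]
Move the pair along $Z_\xi$ with $\xi\in N$. By (\ref{jets}),
$\frac{d}{dt}\tilde G_{nn}=\lambda\frac{d}{dt}G_{nn}$, so $\lambda$ is
constant. These flows can bring $(q_2,\ldots,q_n)$ to any value,
because the corresponding block of $G$ is invertible. Bringing $q$ to
a maximum of the periodic function $G_{nn}$ gives $\lambda\le1$, and a
minimum gives $\lambda\ge1$. Hence $\delta G=c\,e_1e_1\tr$. Along the
same flows $\dot c=\nabla G_{11}\tr(\delta G)\xi=0$, and the extrema
of $G_{11}$ give $c=0$ in the same way.

\emph{Step 3: $\delta v=\delta p=0$.} By Step 2 and (\ref{jets}),
$\delta\nabla^2G_{ij}=0$ and $\delta v=G\,\delta p$. Differentiating
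$\delta\nabla G_{ij}=0$ along $X$ gives
$(\nabla^2G_{ij})\delta v=0$. Hence $\delta v\in\R e_1$ at regular
configurations, and so at all of them. If $h=q_1$, then
$\delta v_1=\delta(Xh)=0$, and the claim follows. If $\delta\mu=0$,
then $w=\delta p$ obeys (\ref{transport}) along $Z_\xi$, by Step 2 and
(\ref{jets}), while $Gw$ stays in $\R e_1$. Lemma \ref{leave} and
continuity give $w=0$.

\emph{Step 4.} Differentiating $\delta p=0$ along $X$ gives
$(\delta F)v+\delta g=0$. The flows $B_\xi$ make $v$ arbitrary, so
$\delta F=0$ and $\delta g=0$. Along $Z_\xi$ one has
$\frac{d}{dt}\delta q=(\delta G)\xi=0$. For any $s\in\R^n$, the base
configuration can therefore be moved to $q+s$ without changing
$\delta q$ or $\delta\mu$. The identities $\delta G=0$, $\delta g=0$
and $\delta h=0$ still hold there. Since $s$ is arbitrary,
$\delta(\mu_q)=0$ and $\delta(h_q)=0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{state} and \ref{model}]
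The stated conditions are sufficient, because under them a translation
of $q$ maps one motion to the other and preserves the output. Their
necessity is Proposition \ref{rigid} for pairs. For Theorem
\ref{state}, note also that $M(a+\cdot)=M$ implies $e^{\ii a_j}=1$ for
$j\ge2$, by A2.
\end{proof}

\begin{remark}\label{need}
Some excitation is indispensable. Suppose that joint $j$ has no
encoder, even if all the others have one. Let $q$ minimize the
periodic function $\Pi(\cdot+\pi e_j)-\Pi$. Then
$g(q+\pi e_j)=g(q)$, so $q$ and $q+\pi e_j$ are equilibria with the
same torque and the same readings. With fewer than $n$ encoders, no
state observer of a fully actuated revolute arm converges for all
inputs.
\end{remark}

\subsection{The observer}

Two settings are considered, both with $H=I$. In each, $x$ denotes the
quantity to be estimated.

\begin{itemize}
\item[(a)] The model is known and coupled, and $y=q_j$. Either $j=1$,
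or $g$ has least period $2\pi$ in $q_1$. Here
$x=(e^{\ii q_1},\ldots,e^{\ii q_n},v)$.
\item[(b)] The model is only known to lie in a given compact set of
coupled models, and $y=q_1$. Here $x=(e^{\ii q_1},\mu_q,v)$.
\end{itemize}

In (b), $x$ gives the current values of $M$, $Cv$, $g$ and $F$. It
also gives the angles. Choose the zero of each joint $j\ge2$ so that
the coefficient in A2 is positive; then $q_j$ is the phase of that
coefficient in $\mu_q$.

The torque is the sum of a command and a periodic dither,
\begin{equation}\label{dither}
u(t)=u_c(t)+\omega^{-1/2}W(\omega t).
\end{equation}
With $U=(u,\dot u,\ldots,u^{(k-1)})$, the observer is
\begin{equation}\label{obs}
\begin{aligned}
\dot z_i&=z_{i+1}-\theta^{i+1}\alpha_i(z_0-y),\qquad i=0,\ldots,k-1,\\
\dot z_k&=\chi(e^{\ii y},z_1,\ldots,z_k,U)-\theta^{k+1}\alpha_k(z_0-y),\\
\hat x&=\rho(e^{\ii y},z_1,\ldots,z_k,U),
\end{aligned}
\end{equation}
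where $s^{k+1}+\alpha_0s^k+\cdots+\alpha_k$ is any Hurwitz polynomial.
As in \cite{Celani}, the innovations are linear, and the nonlinear
term is saturated and evaluated at the measured position.

\begin{theorem}\label{observer}
In each setting there are an integer $k$ and a trigonometric
polynomial $W$ with the following property. For all $V,B>0$ and all
sufficiently large $\omega$, there are bounded, globally Lipschitz
maps $\chi$ and $\rho$ such that, for every $\gamma>0$ and all
sufficiently large $\theta$,
\[
\norm{\hat x(t)-x(t)}\le
c\,\norm{z(0)-(y,\dot y,\ldots,y^{(k)})(0)}\,e^{-\gamma t}.
\]
The estimate holds, with the same $c$, for every $z(0)$, every command
$u_c\in C^{k-1}$ with $\norm{u_c^{(i)}}\le B$ for $0\le i<k$, and
every motion, on any interval $[0,t]$ on which $\norm v\le V$. In
setting (b), $k$ and $W$ depend only on $n$.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the set of possible values of $x$, with no
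velocity bound and, in (b), with all coupled models admitted. The
coupled models form an open, semialgebraic, shift-invariant set, so
$\mathcal X$ is a semialgebraic manifold. The dynamics of $x$ are
affine in $u$ and rational in $x$, with powers of $\det M(q)$ as
denominators. Put $\Phi_0=e^{\ii y}$, and for $i\ge1$ write
$y^{(i)}=\Phi_i(x,u_0,\ldots,u_{i-2})$, where $u_l$ stands for
$u^{(l)}$.

Let $\mathcal B$ consist of the pairs of distinct points and the
nonzero tangent vectors of $\mathcal X$. It is semialgebraic, of
dimension $d=2\dim\mathcal X$. Proposition \ref{rigid} and A2 show
that no element of $\mathcal B$ comes from a hidden deviation. This is
the only observability property used below.

\emph{Step 1: singular input jets have high codimension.} Fix
$\delta\in\mathcal B$ and $u_0,\ldots,u_{r-1}$. Then some
$\delta\Phi_i$ is a nonzero polynomial in $u_r,u_{r+1},\ldots$.
Otherwise, by analyticity, $\delta y=0$ on $[0,T]$ for all polynomial
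inputs with the given first $r$ derivatives at $0$. These inputs are
dense in $L^1[0,T]$, and $\delta y$ depends continuously on
$u\in L^1$, so $\delta$ would be hidden.

After clearing denominators, the coefficients of these polynomials are
themselves polynomials in $(\delta,u_0,\ldots,u_{r-1})$, with no
common zero on $\mathcal B\times\R^{mr}$. By the Hilbert basis
theorem, finitely many of them already have no common zero there.
Hence there is $r'>r$ such that the index $i$ can always be taken at
most $r'$.

Iterate $r\mapsto r'$ a total of $d+m+2$ times from $r=0$, and call
the result $k$. Each iteration imposes a nontrivial equation on a new
block of variables. For each $\delta\in\mathcal B$, the set
\[
\Sigma_\delta=\{U\in\R^{mk}:\delta\Phi_0=\cdots=\delta\Phi_k=0\}
\]
therefore has codimension at least $d+m+2$. Let $\Sigma$ be the
projection of $\bigcup_\delta\Sigma_\delta$ on the coordinates
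$(u_1,\ldots,u_{k-1})$. It is semialgebraic, and
\[
\dim\Sigma\le d+mk-(d+m+2)=m(k-1)-2 .
\]

\emph{Step 2: choice of the dither.} Put
\[
\Sigma'=\{(\lambda,\eta):\lambda>0,\
(\lambda^{1-2i}\eta_i)_{i=1}^{k-1}\in\Sigma\},\qquad
\Sigma_0=\{\eta:(0,\eta)\in\overline{\Sigma'}\}.
\]
A nonempty semialgebraic set $A$ satisfies
$\dim(\overline A\setminus A)<\dim A$ \cite[Section 2.8]{BCR}. So
$\Sigma_0$ has codimension at least two. Among the $\R^m$-valued
trigonometric polynomials of degree at most $k$, the linear map
$W\mapsto(W^{(i)}(s))_{i=1}^{k-1}$ is onto for each $s$. Those $W$ for
which this jet lies in $\Sigma_0$ for some $s$ therefore form a
semialgebraic set of codimension at least one. Choose $W$ outside it.
The compact curve $s\mapsto(0,(W^{(i)}(s))_i)$ is then at a positive
distance from $\Sigma'$.

For the input (\ref{dither}) and $\lambda=\omega^{-1/2}\le1$,
\[
\norm{\lambda^{2i-1}u^{(i)}(t)-W^{(i)}(\omega t)}\le\lambda B,
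\qquad1\le i<k .
\]
For large $\omega$, the compact set $\mathcal U$ of all sums of a
dither jet and an admissible command jet thus meets no
$\Sigma_\delta$.

\emph{Step 3: convergence.} Let $\mathcal K\subset\mathcal X$ be the
compact set defined by $\norm v\le V$ and, in (b), by the shifts of
the given models. By Step 2, the map
$\Psi(x,U)=(\Phi_0,\ldots,\Phi_k,U)$ is injective on
$\mathcal K\times\mathcal U$ and has injective differential there. Its
inverse on the image is therefore Lipschitz. Hence $x$ and
$\Phi_{k+1}$ are Lipschitz functions of $\Psi$. Extend each component
to a Lipschitz function on the whole space, and saturate it outside
its range on the image. This defines $\rho$ and $\chi$.

The scaled errors $\varepsilon_i=(z_i-y^{(i)})/\theta^i$ satisfy
$\dot\varepsilon=\theta A\varepsilon+\beta$, where $A$ is Hurwitz. For
$\theta\ge1$ one has $\norm\beta\le L\norm\varepsilon$, with $L$ the
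Lipschitz constant of $\chi$. If $A\tr Q+QA=-I$, the derivative of
$\varepsilon\tr Q\varepsilon$ is at most
$-(\theta-2\norm QL)\norm\varepsilon^2$. For
$\theta\ge\max\{1,2\norm Q(\gamma+L)\}$ this gives
\begin{equation}\label{rate}
\norm{\hat x(t)-x(t)}\le c_0\,\theta^k
e^{-(\theta/(2\norm Q)-L)t}\,\norm{z(0)-(y,\ldots,y^{(k)})(0)},
\end{equation}
with $c_0$ independent of $\theta$. The theorem follows.
\end{proof}

The command is arbitrary within its bounds, so it can be generated by
feedback.

\begin{corollary}\label{feedback}
In either setting, let $q_d$ be a reference with bounded derivatives
of orders one to three, and let $R,\epsilon>0$. There is a
finite-dimensional time-varying controller that reads only $y$ and has
the following property. For every $q(0)$ and every
$\norm{v(0)}\le R$, the errors $q-q_d$ (modulo $2\pi$) and
$v-\dot q_d$ are eventually smaller than $\epsilon$.
\end{corollary}

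\begin{proof}
Take $z(0)=(y(0),0,\ldots,0)$, a dither of amplitude at most one, and
$u_c=0$ on $[0,1]$. On that interval $v$ has a bound that is
independent of $\omega$ and $\theta$. At $t=1$ lift the estimated
angles to within $\pi$ of $q_d(1)$, and continue the lift
continuously. Use the lift of $q$ nearest to it, and put $e=q-q_d$.
These lifts are well defined while $\hat x-x$ is small.

The computed torque $u^*=M(\ddot q_d-2\dot e-e)+Cv+Fv+g$ is a
polynomial function of $(x,e,\dot q_d,\ddot q_d)$, and
\begin{equation}\label{track}
\ddot e+2\dot e+e=G(q)(u-u^*).
\end{equation}
Choose $E$ so that $\norm{(e,\dot e)}\le E/2$ for $t\ge1$ whenever
$u-u^*$ is the sum of a signal bounded by one and a signal of $L^1$
norm at most one. Choose $V$, and a saturation level for $u^*$, that
are not exceeded on $[0,1]$ or while $\norm{(e,\dot e)}\le E$.

For $t\ge1$, evaluate $u^*$ at the estimates, saturate it, and pass it
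through the filter $(\tau s+1)^{-k}$, started at rest. Let $u_c$ be
the result. Its derivatives up to order $k-1$ are available from the
filter, and they have a bound $B$ that depends on $\tau$ but not on
$\omega$ or $\theta$.

The impulse response $K_\tau$ of the filter is a probability density
with mean $k\tau$. While $\norm{(e,\dot e)}\le E$, the true $u^*$ is
Lipschitz in time, uniformly in $\tau,\omega,\theta$. Hence
\[
\norm{u(t)-u^*(t)}\le
c\Big(\tau+\omega^{-1/2}+\sup_{[1,t]}\norm{\hat x-x}\Big)
+c\int_{t-1}^\infty K_\tau ,
\]
with $c$ independent of these parameters. The last term tends to zero
and has integral $ck\tau$. Choose $\tau$ small, then $\omega$ large,
then $\theta$ large. By (\ref{rate}), this makes the first term as
small as desired. The bound $E$ is therefore never reached, and
(\ref{track}) gives the conclusion.
\end{proof}

\section{Comparisons and Relations with Existing Results}\label{comp}

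The observers of \cite{NT,BN,Celani,AOV,CDL,RO} use $n$ encoders and a
known inertia matrix. They are explicit, need no dither, and in the
later works need no velocity bound. Observer (\ref{obs}) uses one
encoder and, in setting (b), only a compact set of candidate models.
In exchange it needs a dither and a smooth command, and Remark
\ref{need} shows that some restriction on the input is unavoidable.
Theorem \ref{observer} is an existence result. No bound is given on
the order $k$ or on the sensitivity to measurement noise, which may be
very large.

The combinations of inertial parameters that can be identified from
the torques and the complete joint motion are well understood
\cite{AAH}, and are characterized for general kinematic trees by
Wensing, Niemeyer and Slotine \cite{WNS}. For coupled arms, Theorem
\ref{model} shows that discarding all encoders but the first loses
nothing except the joint zeros.

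It is classical that few outputs suffice for a generic system with a
generic output map. Aeyels \cite{Aeyels} treats systems without
inputs, and Gauthier and Kupka \cite{GK} treat systems with more
outputs than inputs. Those theorems perturb the data in an
infinite-dimensional function space. They do not decide the question
for a prescribed encoder on a finite-dimensional family of mechanisms.
Theorem \ref{state} holds for every nonconstant analytic position
sensor, under a condition that can be tested on a given arm. The
condition is sufficient and is not claimed to be necessary. Some
condition is required: if the last link is symmetric about its axis,
its angle does not enter the dynamics.

For mechanical systems, van der Schaft \cite{vdS} relates
controllability to local observability when the outputs are collocated
with the inputs. For a fully actuated arm, these outputs are the $n$
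encoders. Identity (\ref{bracket}) is the symmetric product of
\cite{Crouch,LM}, written for gradient fields as in \cite{CSC}. The
closest results on arms with a single sensor appear to be those of Liu
and Xin \cite{LX}, which concern the linearization of a planar
$n$-link arm at the upright equilibrium. Theorems \ref{state},
\ref{model} and \ref{pendubot} concern the nonlinear system and
arbitrary pairs of states.

The passage from observability to Theorem \ref{observer} adapts known
methods. The codimension count is that of Sussmann's universal input
theorem \cite{Sussmann}, which is used for output feedback in
\cite{ABGSS}. High-frequency injection as a substitute for sensors is
developed in \cite{CJMMR}. The high-gain form follows \cite{GK}, the
saturation follows \cite{SSS,Celani}, and Corollary \ref{feedback}
follows the pattern of \cite{TP}.

\section{The Pendubot with One Motor and One Encoder}\label{pend}

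The Pendubot \cite{SB} is a two-link planar arm with a motor at the
shoulder only. In \cite{Celani} it is observed through both of its
encoders. The elbow encoder can be removed, and so can the encoders of
any further passive links.

\begin{theorem}\label{pendubot}
Consider an in-line planar arm with $n\ge2$ links, a known model,
$H=e_1$ and $y=q_1$. For generic values of the parameters
$(l_i,\nu_j,J_j)$ in (\ref{planar}), and for any gravity and viscous
friction, indistinguishable states have equal velocities and equal
angles modulo $2\pi$. Moreover, the conclusion of Theorem
\ref{observer} holds, with a scalar dither and
$x=(e^{\ii q_1},\ldots,e^{\ii q_n},v)$.
\end{theorem}

\begin{proof}
Now $\mathcal F$ is generated by $q_1$, and
$\mathcal F\subset\mathcal O$ by (\ref{bracket}). Let $\mathcal F_0$
be the span of the products in $\mathcal F$. Its elements are
functions on the torus with coordinates
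$\psi_j=\vartheta_j-\vartheta_1$, $j=2,\ldots,n$. It is enough to show
that $\mathcal F_0$ separates the points of this torus, and that its
differentials span at every point. A hidden deviation then has
$\delta q=0$ (modulo $2\pi$ for a pair). It also has $\delta v=0$,
because $Xf'=v\tr\nabla f'\in\mathcal O$ for all $f'\in\mathcal F$.
The proof of Theorem \ref{observer} then applies with $m=1$.

\emph{Step 1: reduction to critical points.} Put
$f=\langle q_1,q_1\rangle=G_{11}$. Assume that
\begin{itemize}
\item[(i)] $f$ has finitely many critical points on the torus;
\item[(ii)] the differentials of $\mathcal F_0$ span at each of them;
\item[(iii)] $\mathcal F_0$ separates them.
\end{itemize}
The field $\langle f,\cdot\rangle$ is a gradient field of $f$ on the
torus, so by (i) each of its trajectories converges to a critical
point. The field preserves $\mathcal F_0$. By analyticity, its flow
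therefore preserves the set of pairs that $\mathcal F_0$ does not
separate, and the set of tangent vectors that annihilate
$\mathcal F_0$. By (iii), the two points of such a pair have the same
limit. By (ii), finitely many functions of $\mathcal F_0$ form a chart
near that limit. The two trajectories thus coincide for large times,
and hence initially. In the same way, such a tangent vector is
eventually zero, and hence is zero. It remains to verify (i)--(iii).

\emph{Step 2: the critical points.} Use absolute angles with
$\vartheta_1=0$, and let $K$ be the inertia matrix at $\vartheta=0$.
By (\ref{planar}),
\[
1/f=\min\{\zeta^*K\zeta:\ \zeta_j=b_je^{\ii\vartheta_j},\
b\in\R^n,\ b_1=1\}.
\]
A configuration is critical exactly when the minimizer is stationary
in $\vartheta$ as well as in $b$, that is, when for all $j\ge2$
\begin{equation}\label{crit}
{\rm Re}\big(e^{-\ii\vartheta_j}(K\zeta)_j\big)=0,\qquad
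b_j\,{\rm Im}\big(e^{-\ii\vartheta_j}(K\zeta)_j\big)=0 .
\end{equation}
Let $S=\{j:b_j\ne0\}$. Then $\zeta_1=1$, $\zeta_j=0$ for $j\notin S$,
and $(K\zeta)_j=0$ for $j\in S\setminus\{1\}$. These equations have a
unique solution $\zeta^S$, and it is real. So $\vartheta_j\in\pi\Z$
for $j\in S$. For $j\notin S$, $(K\zeta^S)_j$ is a rational function
of the parameters that tends to $l_1\nu_j$ as
$J_2,\ldots,J_n\to\infty$. It is therefore generically nonzero, and
(\ref{crit}) gives $\cos\vartheta_j=0$.

Generically, then, all critical points lie in the finite set
$\mathcal C$ where every $\psi_j$ is a multiple of $\pi/2$. This
proves (i). Conversely, every point of $\mathcal C$ is critical for
all parameters. There the inertia matrix does not couple the links
with $\vartheta_j\in\pi\Z$ to the others, so $b$ vanishes on the
others, $\zeta$ is real, and (\ref{crit}) holds.

\emph{Step 3: weak coupling.} The values and derivatives at
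$\mathcal C$ of any fixed product in $\mathcal F_0$ are rational in
the parameters. So it suffices to verify (ii) and (iii) on
$\mathcal C$ for one choice of parameters. Take $l_i=J_j=1$ and
$\nu_j=\epsilon a_j$, with $a_j=2^j$ and $\epsilon>0$ small. Let
$Y=\langle q_1,\cdot\rangle$. Expanding the inverse of (\ref{planar})
gives
\[
f=1+\epsilon^2\sum_ja_j^2\cos^2\psi_j+O(\epsilon^3),\qquad
Y\psi_j=-1-\epsilon a_j\cos\psi_j+O(\epsilon^2).
\]
The matrix $\hat G=(\langle\psi_i,\psi_j\rangle)$ equals
$I+\one\one\tr+O(\epsilon)$, where $\one=(1,\ldots,1)\tr$.

Put $f_1=Yf$ and $f_{i+1}=\langle f,f_i\rangle$. At a critical point,
with derivatives taken in $\psi$,
\[
\nabla f_i=\nabla^2f\,(\hat G\,\nabla^2f)^{i-1}\,Y\psi .
\]
Hence $\epsilon^{-2i}\nabla f_i\to
-\Delta(\Delta+\one\one\tr\Delta)^{i-1}\one$, where
$\Delta={\rm diag}(-2a_j^2\cos2\psi_j)$ has distinct nonzero entries.
For $i=1,\ldots,n-1$, these limits have the same span as the vectors
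$\Delta^i\one$, which form a basis by Vandermonde's determinant. This
proves (ii).

Two points of $\mathcal C$ that are not congruent modulo $\pi$ are
separated by the $\epsilon^2$ term of $f$. Consider two distinct
points that are congruent. Adding $\pi$ to $\vartheta_j$ conjugates
the inertia matrix by a diagonal sign matrix, so $f$ has period $\pi$
in each $\psi_j$. Thus $f$ has the same derivatives at both points. At
a critical point of a function $\phi$ of one variable,
\begin{equation}\label{one}
(b\,\partial)^2\phi=b^2\phi'',\qquad
(b\,\partial)^3\phi=3b^2b'\phi''+b^3\phi''' .
\end{equation}
The displayed terms of $f$ and $Y$ are sums of one-variable terms, and
the remainders affect the differences below only at order
$\epsilon^4$. So (\ref{one}) gives
\[
\delta(Y^2f)=-4\epsilon^3\sum_ja_j^3\,\delta(\cos\psi_j)+O(\epsilon^4),
\qquad
\delta(Y^3f)=6\epsilon^3\sum_ja_j^3\,\delta(\sin\psi_j)+O(\epsilon^4).
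\]
The differences of the sines and cosines belong to $\{0,\pm2\}$ and
are not all zero. Since $a_j^3=8^j$, one of the two sums is nonzero.
This proves (iii).
\end{proof}

For two links the conditions can be checked directly. With the
parameters $\pi_1,\pi_2,\pi_3$ of the Pendubot model in \cite{Celani},
\[
f=\frac{\pi_2}{\pi_1\pi_2-\pi_3^2\cos^2q_2},\qquad
Yq_2=-\frac{\pi_2+\pi_3\cos q_2}{\pi_1\pi_2-\pi_3^2\cos^2q_2}.
\]
If $\pi_3\ne0$, the critical points of $f$ are $0$, $\pi$ and
$\pm\pi/2$, and they are nondegenerate. The value of $f$ separates the
first two from the last two. By (\ref{one}), $Y^2f$ separates $0$ from
$\pi$, and $Y^3f$ separates $\pi/2$ from $-\pi/2$. If also
$\pi_2\ne|\pi_3|$, then $Yf$ has nonzero derivative at all four
points. The values $\pi_2=0.0106$ and $\pi_3=0.0095$ used in
\cite{Celani} meet both conditions, so the conclusions of Theorem
\ref{pendubot} hold for that Pendubot.

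\section{Conclusions}

A fully actuated revolute arm with a coupled inertia matrix is
globally observable from any nonconstant analytic position sensor, up
to its evident symmetries. Its base encoder also identifies its
dynamic model, up to the joint zeros. Coupling is generic on every
serial geometry with distinct consecutive axes. For generic in-line
planar arms, the state is observable even with a single motor and a
single encoder, both at the shoulder.

Under a velocity bound, a small dither added to a sufficiently smooth
command turns these results into Luenberger-style observers with
arbitrary exponential rate. In the fully actuated case it also gives
semiglobal practical tracking from one encoder.

It remains to find observers of explicit low order, to quantify the
effect of noise, and to treat spatial arms with a single motor.

\end{document}
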